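# Dimension Reduction for Curves: Independent of the Number of Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ebbens, Lu and Munteanu proved that a Gaussian matrix with $O(\varepsilon^{-2}(\gamma+\log(nm/\delta)))$ rows preserves a large family of distances between $n$ piecewise linear $\gamma$-dimensional surfaces with $m$ pieces. We show that the same matrix needs fewer rows for continuous $q$-DTW. For $c$-packed curves, $O(\varepsilon^{-2}(q\log c+\log(n/\delta)))$ rows suffice, regardless of the number of vertices, the lengths and the aspect ratio. Every polygonal curve is $2m$-packed, so for fixed $q$ the bound is never worse than before. It extends to curves that resemble high-dimensional random walks, and we prove a matching lower bound for oblivious linear maps. For surfaces, we replace $m$ by a local covering parameter. For convex pieces, we also reduce $\gamma/\varepsilon^2$ to $\gamma/\varepsilon$.

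## 1 Introduction

This paper asks how many dimensions a random projection needs in order to preserve integral distances between curves and surfaces. We keep the properties that make random projections useful: the map is linear, it is drawn without seeing the input, and its error is purely multiplicative.

The Johnson–Lindenstrauss (JL) lemma [JL84] preserves all distances among $N$ points in $O(\varepsilon^{-2}\log N)$ dimensions. If only the optimum of a sum of distances matters, then a few distorted distances may be harmless. This has led to target dimensions independent of $N$ for $k$-means and $k$-median [MMR19], and for facility location on doubling sets [NSIZ21, HJKY24].

The known bounds for curves and surfaces all grow with the number of pieces. We remove this dependence for continuous dynamic time warping (DTW). After stating the results and discussing related work and techniques, we treat curves, then surfaces, and finally the limits of the approach.

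### 1.1 Results

Theorem 1 of Ebbens, Lu and Munteanu [ELM26] gives target dimension $O(\varepsilon^{-2}(\gamma+\log(nm/\delta)))$ for distances that minimize, over a set of traversals, the $L^q$ norm of the distance between matched points. We improve it for continuous $q$-DTW, denoted $d_q$, where $1\le q<\infty$. For curves, $d_q$ uses all monotone traversals and integrates with respect to arc length. Definitions are in Section 2.

A curve is *$c$-packed* if its length inside every ball of radius $r$ is at most $cr$ [DHW12]. Throughout, $c\ge2$ and $\varepsilon,\delta\in(0,1/2)$. Except in the lower bound, $S\in\mathbb R^{t\times d}$ has independent $\mathcal N(0,1/t)$ entries.

**Theorem 1.** *Let $\sigma_1,\dots,\sigma_n$ be $c$-packed rectifiable curves in $\mathbb R^d$, and let*
$$t\ge C\varepsilon^{-2}\big(q\log c+\log(n/\delta)\big)$$
*for a sufficiently large absolute constant $C$. With probability at least $1-\delta$, all $i,j$ satisfy*
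$$(1-\varepsilon)\,d_q(\sigma_i,\sigma_j)\le d_q(S\sigma_i,S\sigma_j)\le(1+\varepsilon)\,d_q(\sigma_i,\sigma_j).\tag{1}$$
*The same holds if the curves are $c$-packed for a common gauge of exponent $D$ (see Section 2), with $C$ depending only on $D$.*

Together with [ELM26], this gives $O(\varepsilon^{-2}(\min\{q\log c,\log m\}+\log(n/\delta)))$ for polygonal curves with $m$ vertices. The last term is the usual JL term. The first term is optimal in the following sense.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\varepsilon\le1/100$, let $(q/\varepsilon)^C\le c\le m$, and let $d$ be sufficiently large. Suppose a distribution over linear maps $\mathbb R^d\to\mathbb R^t$ satisfies (1) with probability at least $0.9$ for every four $c$-packed polygonal curves with at most $m$ vertices. Then*
$$t=\Omega\big(\varepsilon^{-2}\min\{q\log c,\log m\}\big).$$

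For surfaces, traversals are homeomorphisms. Call a set *$(c,D)$-thin* if, for all $0<r\le R$, every ball of radius $R$ contains at most $c(4R/r)^D$ of its points at pairwise distance at least $r$. A surface with $m$ linear pieces of dimension $\gamma$ is $(m,\gamma)$-thin.

**Theorem 3.** *Let $\gamma\ge2$ and let $\sigma_1,\dots,\sigma_n:[0,1]^\gamma\to\mathbb R^d$ be continuous. For a sufficiently large absolute constant $C$, (1) holds for all $i,j$ with probability at least $1-\delta$ in each of these cases:*

*(a) every image is $(c,\gamma)$-thin, and $t\ge C\varepsilon^{-2}(\gamma+q+\log(cn/\delta))$;*

*(b) every image is a union of $m$ closed convex sets of dimension at most $\gamma$, and $t\ge C(\gamma/\varepsilon+\varepsilon^{-2}(q+\log(nm/\delta)))$.*

These improvements do not extend to the Fréchet distance or to arbitrary sets of traversals. Section 5 shows that Gaussian matrices must depend on $m$ in those cases.

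### 1.2 Related work

**Random projections for curves.** Driemel and Krivošija [DK18] projected $c$-packed curves onto a line, with distortion linear in $m$. Meintrup, Munteanu and Rohde [MeMR19] preserved the Fréchet distance in dimension $O(\varepsilon^{-2}\log(nm))$ with an additive error, which Psarros and Rohde [PR23] removed. The closest work is [ELM26], which uses subspace embeddings [Sar06] to preserve all distances between points of the inputs. Terminal embeddings for curves appear in [MRSS26]. Jain's sharp JL bound [Jai26] concerns data-dependent maps and remains logarithmic in the input size for fixed $\varepsilon$.

**Intrinsic dimension.** Indyk and Naor [IN07] showed that Gaussian maps preserve the distance from a point to a doubling set. Our Lemma 5 adapts their argument to bound an expected loss. Charging rare distortions to an optimal solution is a theme of [MMR19, NSIZ21, HJKY24]. Our main new ingredient is Proposition 7, which makes such a charging possible for monotone traversals.

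### 1.3 Technical overview

**The obstacle.** Dilation is easy, since only one optimal traversal must be preserved. Contraction concerns all traversals. In our target dimension, some distances between points are badly distorted, and a traversal may concentrate its cost on exactly those pairs.

**Capping the cost.** We assign a cap $\kappa$ to every point of either curve. Above the cap, we replace the cost $h^q$ of a distance $h$ by the smaller cost $(h\kappa)^{q/2}$. We construct caps that leave the optimum unchanged, although $\int\kappa^q$ is only $c^{O(q)}$ times the optimum. At each point, the projection undercuts the capped cost by at most $2^{O(q)}e^{-\Omega(\varepsilon^2t)}\kappa^q$ in expectation. Markov's inequality then replaces the union bound over edges.

**Why caps exist.** If two traversals are far apart and both match only nearby points, then the curves approximately repeat themselves. A packed curve cannot do so for long. A traversal that leaves the optimal one far enough, or for long enough, therefore pays for being rerouted along it.

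## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $x_+=\max\{x,0\}$, and $\operatorname{avg}_Ig$ for the mean of $g$ on an interval $I$. For $g\ge0$ on $[0,L]$, let $Mg(u)=\sup_{u\in I\subseteq[0,L]}\operatorname{avg}_Ig$. The Hardy–Littlewood inequality states that $\int(Mg)^2=O(\int g^2)$.

**Packed curves.** Curves are parameterized by arc length. A *gauge of exponent $D\ge1$* is an increasing bijection $\psi$ of $[0,\infty)$ with
$$\lambda\psi(r)\le\psi(\lambda r)\le\lambda^D\psi(r)\qquad(\lambda\ge1).$$
A curve is *$c$-packed for $\psi$* if, for every $r>0$,

- **(P1)** every subcurve of length at most $\psi(r)$ has diameter at most $r$, and
- **(P2)** its length inside every ball of radius $r$ is at most $c\psi(r)$.

The choice $\psi(r)=r$ gives ordinary packedness. The staircase with vertices $e_1+\dots+e_k$, $k\le m$, is an idealized high-dimensional random walk. Its ordinary packedness is $\Omega(\sqrt m)$, but it is $8$-packed for $\psi(r)=\max\{r,r^2\}$.

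**Lemma 4.** *A curve that is $c$-packed for a gauge of exponent $D$ has a $(c,D)$-thin image.*

*Proof.* Take $N\ge2$ points of the curve at pairwise distance at least $r$ in a ball of radius $R\ge r$. By (P1), their parameters are at least $\psi(r)$ apart. So they are endpoints of non-overlapping subcurves of length $\psi(r)/2$, all inside the concentric ball of radius $2R$. By (P2), $N\le2c\psi(2R)/\psi(r)\le c(4R/r)^D$. ∎

**Traversals and distances.** Let $\sigma,\tau$ have lengths $L_\sigma,L_\tau$, and let $L=L_\sigma+L_\tau$. A *traversal* $T=(\alpha,\beta)$ consists of non-decreasing maps from $[0,L]$ to $[0,L_\sigma]$ and $[0,L_\tau]$ with $\alpha(u)+\beta(u)=u$. Both maps are $1$-Lipschitz. Its *height* is $h_T(u)=\|\sigma(\alpha(u))-\tau(\beta(u))\|$, and
$$d_q(\sigma,\tau)^q=\min_T\int_0^Lh_T(u)^q\,du.$$
The minimum exists by the Arzelà–Ascoli theorem. For $q=1$ this is continuous DTW [BNW22]. By (P1),
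$$|h_T(u)-h_T(v)|\le2\psi^{-1}(|u-v|).\tag{2}$$
Projected curves are measured with their own arc length. A change of variables gives, almost surely,
$$d_q(S\sigma,S\tau)^q=\inf_T\int\|S(\sigma(\alpha)-\tau(\beta))\|^q\,\big(\|S\dot\sigma(\alpha)\|\,d\alpha+\|S\dot\tau(\beta)\|\,d\beta\big).\tag{3}$$

**Gaussian matrices.** For a subset $V$ of the unit ball, let $\omega(V)=\mathbb E\sup_{v\in V}\langle g,v\rangle$ with $g$ standard Gaussian. We use the following standard facts [Gor88, Ver18].

- **(G1)** A $1$-Lipschitz function of $g$ exceeds its mean by $z\ge0$ with probability at most $e^{-z^2/2}$.
- **(G2)** $\mathbb E\sup_V\|Sv\|\le1+\omega(V)/\sqrt t$. If $V$ consists of unit vectors, then $\mathbb E\inf_V\|Sv\|\ge1-(1+\omega(V))/\sqrt t$.
- **(G3)** If $V$ is covered by $N(16/r)^D$ balls of radius $r$ for every $r\le1$, then $\omega(V)=O(\sqrt{D+\log N})$.
- **(G4)** For a unit vector $v$, $\Pr[\|Sv\|\le\theta]\le(2\theta)^t$.

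For a unit vector $v$, $1\le p\le2q$ and $t\ge8q/\varepsilon^2$, (G1) gives
$$\mathbb E\big(\|Sv\|^p-(1+\varepsilon)^p\big)_+\le\int_\varepsilon^\infty p\,e^{p\eta-\eta^2t/2}\,d\eta\le\varepsilon e^{-\varepsilon^2t/4}.\tag{4}$$

## 3 Continuous DTW between curves

Define the *capped cost*
$$\Phi(h,\kappa)=h^{q/2}\min\{h,\kappa\}^{q/2}.$$
It is non-decreasing in both arguments. It is at most $h^q$, with equality when $h\le\kappa$.

### 3.1 Distances from a single point

**Lemma 5.** *Let $Y\subset\mathbb R^d$ be $(c,D)$-thin, $x\in\mathbb R^d$, $e$ a unit vector and $\kappa\ge0$. Define*
$$\mathcal L_Y(x,e,\kappa)=\sup_{y\in Y}\Big((1-\varepsilon)^{q+1}\Phi(\|x-y\|,\kappa)-\|Se\|\,\|S(x-y)\|^q\Big)_+.$$
*If $t\ge C\varepsilon^{-2}(D+\log c+q)$ for a large absolute constant $C$, then*
$$\mathbb E\,\mathcal L_Y(x,e,\kappa)\le2^{O(q)}\,\varepsilon\,e^{-\varepsilon^2t/16}\,\kappa^q.$$
*The same holds with the factor $\|Se\|$ omitted.*

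*Proof.* The case $\kappa=0$ is trivial, so rescale to $\kappa=1$. For $k\in\mathbb Z$, let $Y_k$ be the set of $y\in Y$ with $2^k\le\|x-y\|<2^{k+1}$, and let $\mathcal L_k$ be the supremum restricted to $Y_k$. Let $V_k$ consist of $e$ and the vectors $(x-y)/\|x-y\|$ for $y\in Y_k$. By thinness, $V_k$ has an $r$-net of size at most $2c(16/r)^D$ for every $r\le1$.

Put $\xi_k=(1-\inf_{V_k}\|Sv\|)_+$. By (G1)–(G3), $\Pr[\xi_k\ge\eta]\le e^{-\eta^2t/8}$ for $\eta\ge\varepsilon$. Integrating gives
$$\mathbb E(\xi_k-\varepsilon)_+^2\le(8/t)e^{-\varepsilon^2t/8}\le\varepsilon^2e^{-\varepsilon^2t/8}.\tag{5}$$
On $Y_k$, the subtracted term is at least $(1-\xi_k)^{q+1}\Phi(\|x-y\|,1)$. Hence
$$\mathcal L_k\le(q+1)\,2^{(k+1)q}\,(\xi_k-\varepsilon)_+.\tag{6}$$

For large $k$, we also use that $\mathcal L_k$ is rarely positive. If $k\ge0$ and $\mathcal L_k>0$, then $(\inf_{V_k}\|Sv\|)^{q+1}<2^{-kq/2}$. So some $v\in V_k$ has $\|Sv\|<\theta:=2^{-k/4}$. Fix a $\theta^2$-net of $V_k$, and let $v_0$ be a net point within $\theta^2$ of $v$. Then $\|Sv_0\|\le2\theta$ or $\|S(v-v_0)\|\ge\theta$.

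For fixed $v_0$, the first event has probability at most $(4\theta)^t$ by (G4). For the second, consider all vectors $(v-v_0)/\theta^2$ with $v\in V_k$ that lie in the unit ball. By (G3), their width is $O(\sqrt{\log c+D\log(2/\theta)})\le\sqrt{t/\theta}$. For small $\theta$, (G1) and (G2) show that one of them has an image of norm at least $1/\theta$ with probability at most $e^{-t/(8\theta^2)}$. Thus, for $k$ above an absolute constant $k_0$,
$$\Pr[\mathcal L_k>0]\le2c(16/\theta^2)^D\big((4\theta)^t+e^{-t/(8\theta^2)}\big)\le\theta^{t/2}\le2^{-4kq}.$$
By (5), (6) and Cauchy–Schwarz,
$$\sum_k\mathbb E\mathcal L_k\le(q+1)\,2^q\,\varepsilon e^{-\varepsilon^2t/16}\Big(\sum_{k\le k_0}2^{kq}+\sum_{k>k_0}2^{-kq}\Big).$$
This is the claimed bound. Every step remains valid without $\|Se\|$. ∎

### 3.2 Two traversals of small height

Let $\sigma,\tau$ be $c$-packed for $\psi$, and set $b=14c^28^D$. Fix an optimal traversal $T^*=(\alpha^*,\beta^*)$ with height $h_*$, and let $\mathrm{OPT}=\int h_*^q$. The *lag* of a traversal $T=(\alpha,\beta)$ is the function $s$ defined by
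$$\psi(s(u))=|\alpha(u)-\alpha^*(u)|=|\beta(u)-\beta^*(u)|.$$
The function $\psi(s)$ is $1$-Lipschitz, and (P1) gives $h_T\le h_*+2s$.

**Lemma 6.** *Let $R=s(u)>0$. Let $I\subseteq[0,L]$ be a closed interval with endpoint $u$ on which $h_T,h_*\le R/b$. Then $|I|<b\psi(R)$, and $s\ge R/b$ on $I$.*

*Proof.* Optimality of $T^*$ is not needed here. By reversing the curves or exchanging the traversals, we may assume that $u$ is the left endpoint and that $\alpha(u)>\alpha^*(u)$. Put $r=R/b$. For $v\in I$ with $\alpha(v)\ge\alpha^*(v)$, consider the parts of the curves between the two traversals:
$$Z(v)=\sigma([\alpha^*(v),\alpha(v)])\cup\tau([\beta(v),\beta^*(v)]).$$
By (P1), $\operatorname{diam}Z(v)\le2s(v)+r$. Let $\rho=\operatorname{diam}Z(u)$. By (P2), $\psi(R)\le c\psi(\rho)\le\psi(c\rho)$. Therefore $R/c\le\rho\le3R$.

Suppose $v,v'\in I$ and $v\le v'\le v+\psi(s(v))$. Then $\alpha^*(v')\le\alpha(v)$ and $\beta(v')\le\beta^*(v)$, so $Z(v')$ is defined. During $[v,v']$, the arc of $\sigma$ that leaves $Z$ is matched by $T^*$ to the arc of $\tau$ that enters it. Likewise, the arc of $\tau$ that leaves is matched by $T$ to the arc of $\sigma$ that enters. Hence $Z(v)$ and $Z(v')$ have Hausdorff distance at most $r$.

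Let $k_1=\lfloor2c8^D\rfloor+1$, so that $(2k_1+1)r\le\rho/2$. We claim that for $k\le k_1$ and $v\in I$ with $v\le u+k\psi(\rho/4)$, the sets $Z(v)$ and $Z(u)$ have Hausdorff distance at most $kr$. The claim for $k$ implies $2s(v)+r\ge\rho-2kr$, and thus $s(v)\ge\rho/4$. The preceding paragraph then gives the claim for $k+1$.

During these $k_1$ steps, $T$ stays in a ball of radius $2\rho$ on both curves. By (P2), the elapsed time is at most $2c\psi(2\rho)<k_1\psi(\rho/4)$. So $I$ ends before the steps are completed. We conclude that $|I|\le2c\psi(6R)<b\psi(R)$ and that $s\ge\rho/4\ge R/b$ on $I$. ∎

### 3.3 Caps that preserve the optimum

**Proposition 7.** *There are measurable functions $\kappa_\sigma,\kappa_\tau\ge0$ on $[0,L_\sigma]$ and $[0,L_\tau]$ such that*

*(i) $\int\kappa_\sigma^q+\int\kappa_\tau^q\le c^{O(q)}\,\mathrm{OPT}$, where the hidden constant depends only on $D$;*

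*(ii) every traversal $T=(\alpha,\beta)$ satisfies $\int_0^L\Phi(h_T,\kappa_T)\ge\mathrm{OPT}$, where $\kappa_T=\min\{\kappa_\sigma\circ\alpha,\kappa_\tau\circ\beta\}$.*

*Proof.* We first construct the caps and bound their size. We then turn an arbitrary traversal into one whose true cost is at most the capped cost of the original.

**Construction.** Set
$$E=b(4b)^D,\qquad\lambda=\frac{(4b)^{-q-D}}{4E},\qquad\Lambda=\max\Big\{E(2b^2)^D,\ \frac{8c\,3^D6^q}{\lambda}\Big\},\qquad K=b^3\Lambda^{1/q}.$$
Then $\Lambda=c^{O(q)}$ and $K=c^{O(1)}$. Define $w$ and $\kappa$ on $[0,L]$ by
$$\psi(w(u))=\max_v\Big\{\psi(Kh_*(v))-\frac{|u-v|}{2\Lambda}\Big\},\qquad\kappa^{q/2}=K^{q/2}M(w^{q/2}).$$
Thus $w\ge Kh_*$, and $\psi(w)$ is $1/(2\Lambda)$-Lipschitz. Let $u_\sigma(a)$ be the first time at which $\alpha^*$ equals $a$, and set $\kappa_\sigma=\kappa\circ u_\sigma$. Define $u_\tau$ and $\kappa_\tau$ from $\beta^*$ in the same way.

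**Size of the caps.** Suppose $w(u)>0$. Let $v$ attain the maximum above, and put $z=h_*(v)$. Then $w(u)\le Kz$ and $|u-v|\le2\Lambda\psi(Kz)$. By (2), $h_*\ge z/2$ within distance $\psi(z/4)$ of $v$. Averaging over the points of $[0,L]$ within $2\Lambda\psi(Kz)$ of $v$ gives
$$w(u)^{q/2}\le2\Lambda(4K)^D(2K)^{q/2}\,M(h_*^{q/2})(u).$$
Two applications of the maximal inequality yield $\int\kappa^q\le c^{O(q)}\mathrm{OPT}$. Since $\alpha^*$ and $\beta^*$ are $1$-Lipschitz, both $\int\kappa_\sigma^q$ and $\int\kappa_\tau^q$ are at most $\int\kappa^q$. This proves (i).

**Caps along a traversal.** Fix $T$ with lag $s$. Consider $u$ and $R>0$ with $s(u),w(u)\le R$, and let
$$N=N(u,R)=[0,L]\cap[u-E\psi(R),\,u+E\psi(R)].$$
On $N$ we have $w\le2R$, and hence $h_*\le R/b$.

Let $|v-u|\le2b\psi(R)$. Between the times $u$ and $u_\sigma(\alpha(v))$, the map $\alpha^*$ changes by at most $3b\psi(R)$. So $\sigma(\alpha^*)$ stays within $3bR$ of $\sigma(\alpha^*(u))$. As long as the time lies in $N$, $\tau(\beta^*)$ stays within $4bR$ of the same point. By (P2), this lasts at most $(3b+c(4b)^D)\psi(R)<E\psi(R)$. Therefore $u_\sigma(\alpha(v))\in N$, and symmetrically $u_\tau(\beta(v))\in N$. It follows that
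$$\kappa_T(v)^{q/2}\ge K^{q/2}\operatorname{avg}_Nw^{q/2}\qquad\text{whenever }|v-u|\le2b\psi(R).\tag{7}$$
If moreover $R\le2b^2w(u)$, then $\Lambda\ge E(2b^2)^D$ gives $w\ge w(u)/2$ on $N$. In that case,
$$\kappa_T(v)\ge Kw(u)/2\qquad\text{whenever }|v-u|\le2b\psi(R).\tag{8}$$
In particular,
$$s(u)\le2b^2w(u)\quad\Longrightarrow\quad\Phi(h_T(u),\kappa_T(u))=h_T(u)^q.\tag{9}$$
Indeed, the hypothesis gives $h_T(u)\le5b^2w(u)\le Kw(u)/2$. If $w(u)=0$ there is nothing more to prove, and otherwise we apply (8).

**Rerouting an excursion.** An *excursion* is a component $J=(u_1,u_2)$ of the open set $\{s>w\}\subseteq(0,L)$. At its endpoints, $s=w$. Let $W=\max_{\bar J}w$. On $\bar J$, define $\hat\alpha(u)$ as the point closest to $\alpha^*(u)$ in the interval
$$\big[\max\{\alpha(u_1),u-\beta(u_2)\},\ \min\{\alpha(u_2),u-\beta(u_1)\}\big],$$
and let $\hat\beta(u)=u-\hat\alpha(u)$. The interval contains $\alpha(u)$, and it is a single point at $u_1$ and at $u_2$. Its endpoints and $\alpha^*$ are non-decreasing and $1$-Lipschitz in $u$, so $\hat\alpha$ is too. We may therefore replace $T$ by $(\hat\alpha,\hat\beta)$ on $J$.

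Whenever the new path differs from $T^*$, one of its coordinates equals one of the four values $\alpha(u_1),\alpha(u_2),\beta(u_1),\beta(u_2)$. By monotonicity of $T^*$, its lag is then at most $\max\{s(u_1),s(u_2)\}\le W$, so its height is at most $3W$. By (P2), each of the four cases lasts at most $c\psi(3W)$. The true cost of the new path on $J$ is thus at most
$$P_J:=K^{-q}\int_Jw^q+4c\,\psi(3W)(3W)^q.$$

Call $J$ *long* if $|J|>\Lambda\psi(W)$. If $J$ is not long, then $w\ge W/2>0$ on $J$. Call $J$ *high* if it is not long and $\max_{\bar J}s>b^2W$. We will show that
$$\int_J\Phi(h_T,\kappa_T)\ge P_J\qquad\text{for every long or high excursion }J.\tag{10}$$
Outside these excursions we have $s\le2b^2w$, so capped and true costs agree by (9). Rerouting all long and high excursions gives a traversal, and by (10) its true cost is at most $\int\Phi(h_T,\kappa_T)$. So (10) implies (ii).

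**Finding an expensive interval.** Let $u\in J$ and $R=s(u)$. Suppose that $J$ is long or that $R>bW$. We claim that there is an interval $I_u\subseteq\bar J$, contained in $[u-2b\psi(R),u+2b\psi(R)]$, with
$$|I_u|=\psi\big(R/(4b)\big)\qquad\text{and}\qquad h_T\ge R/(2b)\text{ on }I_u.\tag{11}$$

Let $u_0$ be an endpoint of $J$ farthest from $u$. Let $I$ extend from $u$ towards $u_0$, with length $\min\{|u_0-u|,b\psi(R)\}$. Since $I\subseteq N(u,R)$, we have $h_*\le R/b$ on $I$. Suppose that also $h_T\le R/b$ on $I$. By Lemma 6, $I$ reaches $u_0$, and $W\ge s(u_0)\ge R/b$. Then $R\le bW$ and $|J|\le2b\psi(bW)\le\Lambda\psi(W)$, contrary to our assumption. So $h_T(u')>R/b$ for some $u'\in I$.

Next, $\psi(R)\le\psi(W)+|J|$. Under either assumption this gives $|J|\ge\psi(R)/2$. Hence $\bar J$ contains an interval of the required length through $u'$, and (2) proves (11).

**High excursions.** Choose $u\in J$ with $s(u)=b^2W$. On $I_u$ we have $h_T\ge bW/2$ by (11), and $\kappa_T\ge KW/4\ge bW/2$ by (8). Thus
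$$\int_J\Phi(h_T,\kappa_T)\ge(bW/2)^q\,\psi(bW/4)\ge(4c+1)\,\psi(3W)(3W)^q.$$
Since $K^{-q}\int_Jw^q\le K^{-q}\Lambda\psi(W)W^q\le\psi(W)W^q$, this proves (10).

**Long excursions.** For $u\in J$, let $R=s(u)$ and $N_u=N(u,R)\supseteq I_u$. Recall that $w\le2R$ on $N_u$. By (7) and (11), on $I_u$ we have
$$\Phi(h_T,\kappa_T)\ge(4b)^{-q}(2R)^{q/2}\operatorname{avg}_{N_u}w^{q/2}\ge(4b)^{-q}\operatorname{avg}_{N_u}w^q.$$
Since $|I_u|/|N_u|\ge(4b)^{-D}/(2E)$, we get
$$\int_{I_u}\Phi(h_T,\kappa_T)\ge2\lambda\int_{N_u}w^q.$$
Every compact subset of $J$ is covered by finitely many intervals $N_u$, and in a minimal subcover no point lies in three of them. Therefore $\int_J\Phi(h_T,\kappa_T)\ge\lambda\int_Jw^q$.

Half of this pays for the first term of $P_J$, because $K^{-q}\le\lambda/2$. For the second term, $\bar J$ contains an interval of length $\Lambda\psi(W)$ through a maximizer of $w$, and $w\ge W/2$ there. Hence
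$$\frac\lambda2\int_Jw^q\ge\frac\lambda2\Lambda\,\psi(W)(W/2)^q\ge4c\,\psi(3W)(3W)^q.$$
This proves (10) and the proposition. ∎

### 3.4 Dimension reduction

*Proof of Theorem 1.* Fix a pair $\sigma,\tau$. If $\mathrm{OPT}=0$, then $h_*\equiv0$, and the projected distance is also zero. So assume $\mathrm{OPT}>0$.

For the dilation bound, evaluate (3) at $T^*$. The projection multiplies each integrand by a factor $\|Sv\|^q\|Se\|\le\max\{\|Sv\|,\|Se\|\}^{q+1}$, where $v,e$ are deterministic unit vectors. By (4), the expected excess of this factor over $(1+\varepsilon)^{q+1}$ is at most $2\varepsilon e^{-\varepsilon^2t/4}$. By Markov's inequality,
$$d_q(S\sigma,S\tau)^q\le\big((1+\varepsilon)^{q+1}+\varepsilon\big)\mathrm{OPT}\le(1+\varepsilon)^{3q}\,\mathrm{OPT},$$
except with probability $2e^{-\varepsilon^2t/4}$.

For the contraction bound, take the caps of Proposition 7 and define
$$\mathcal L=\int_0^{L_\sigma}\mathcal L_\tau(\sigma(a),\dot\sigma(a),\kappa_\sigma(a))\,da+\int_0^{L_\tau}\mathcal L_\sigma(\tau(a),\dot\tau(a),\kappa_\tau(a))\,da.$$
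This random variable does not depend on a traversal. Since $d\alpha+d\beta=du$, the integral in (3) is, for every $T$, at least
$$(1-\varepsilon)^{q+1}\int_0^L\Phi(h_T,\kappa_T)-\mathcal L\ \ge\ (1-\varepsilon)^{q+1}\mathrm{OPT}-\mathcal L.$$
Lemmas 4 and 5 and Proposition 7(i) give $\mathbb E\mathcal L\le c^{O(q)}\varepsilon e^{-\varepsilon^2t/16}\mathrm{OPT}$. So $\mathcal L\le\varepsilon(1-\varepsilon)^{q+1}\mathrm{OPT}$, except with probability $c^{O(q)}e^{-\varepsilon^2t/16}$. In that case,
$$d_q(S\sigma,S\tau)^q\ge(1-\varepsilon)^{3q}\,\mathrm{OPT}.$$

Replacing $\varepsilon$ by $\varepsilon/7$ and taking a union bound over the pairs of curves completes the proof. ∎

### 3.5 Lower bound

We construct packed curves whose distance drops as soon as one of many vectors is contracted. Randomly rotating the input follows the JL lower bound of Kane, Meka and Nelson [KMN11].

*Proof of Theorem 2.* Let $\rho=c^{-1/4}$ and $\ell=\lfloor\min\{c^{q/32},m^{1/4}\}\rfloor$. Suppose that $t\le c_0\varepsilon^{-2}\log\ell$ for a small absolute constant $c_0>0$. The numerical estimates below use $c\ge(q/\varepsilon)^C$.

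Choose $e,v_1,\dots,v_\ell$ uniformly among orthonormal systems. Move from $v_1$ through $v_2,\dots,v_\ell$ along quarter circles, in steps of length at most $\rho$, listing each $v_j$ twice in a row. This gives unit vectors $z_1,\dots,z_N$ with $N\le4\ell/\rho$. The input consists of the segments $[0,e]$ and $[0,-e]$, and two curves $\sigma,\tau$ defined below. By averaging, some fixed matrix $S$ succeeds on this random input with probability at least $0.9$.

**A contracted vector.** For large $d$, the vectors $Se,Sv_1,\dots,Sv_\ell$ are within total variation distance $0.01$ of independent copies of $Ag$ [DEL92]. Here $A=(SS^\top/d)^{1/2}$, and $g$ is standard Gaussian in $\mathbb R^t$.

The distance between the two segments scales by $\|Se\|^{1+1/q}$, so success implies $\|Se\|\le1+\varepsilon$. Hence $\Pr[\|Ag\|\le1+\varepsilon]\ge0.89$. The Paley–Zygmund inequality gives $\Pr[\|Ag\|^2\ge\frac14\operatorname{tr}A^2]\ge3/16$, so $\operatorname{tr}A^2\le5$.

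Put $\theta=(1-6\varepsilon)/(1+\varepsilon)$. Applying Cauchy–Schwarz to the likelihood ratio of $\theta g$ and $g$ gives
$$\Pr[\|Ag\|\le1-6\varepsilon]\ge0.89^2\big(1-(1-\theta^2)^2\big)^{t/2}\ge\tfrac12\ell^{-1/2}.$$
Combining this with (G1), there is an input on which $S$ succeeds and
$$\|Se\|\le1+\varepsilon,\qquad\|Sv_j\|\le1-6\varepsilon\text{ for some }j,\qquad\max_i\|Sv_i\|\le B:=c^{1/100}.$$
We show that $S$ then contracts $d_q(\sigma,\tau)$ too much, which is a contradiction.

**The case $q\le2$.** Let $\sigma$ have vertices $z_1,\dots,z_N$. Let $\tau$ run back and forth between $0$ and $\rho e$ with $\lfloor c/4\rfloor$ edges. Both curves have at most $c/2$ edges, so both are $c$-packed. Every height is at least $1-2\rho$, so $d_q(\sigma,\tau)^q\ge L_\tau(1-2\rho)^q$, where $L_\tau\ge c^{3/4}/5$.

After projection, traverse all of $\tau$ while $\sigma$ waits at $v_j$. The curve $S\sigma$ has length at most $8B\ell$, and all heights are at most $3B$. The cost is therefore at most
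$$L_\tau(1+\varepsilon)(1-5\varepsilon)^q+72B^3\ell\le L_\tau(1+2\varepsilon)(1-5\varepsilon)^q<(1-\varepsilon)^qd_q(\sigma,\tau)^q.$$

**The case $q>2$.** Put $a_k=k\rho e$, and let $\sigma$ be the comb
$$(a_0,\ a_1+z_1,\ a_1,\ a_2+z_2,\ a_2,\ \dots,\ a_N+z_N,\ a_N).$$
Let $\tau$ be $\sigma$ without its last tooth. Both have at most $m$ vertices. A ball of radius $r$ meets at most $2r/\rho+2$ teeth, each in length at most $4\min\{r,1\}$. So both curves are $c$-packed.

Reparameterize so that each edge takes unit time. This can only decrease costs, because all edges have length at least $1$. Write $\langle x\rangle$ for the distance from $x$ to $2\mathbb Z$. Comparing distances to the line $\mathbb Re$, the height at time $u=\alpha+\beta$ is at least
$$|\langle\alpha\rangle-\langle\beta\rangle|=\min\{\langle\alpha-\beta\rangle,\langle u\rangle\}.$$
The $1$-Lipschitz function $\alpha-\beta$ runs from $0$ to $2$. Consider the time interval of length $2$ centered at a point where it equals $1$. For $x\le1/2$, the height exceeds $x$ on a part of this interval of measure at least $2-4x$. Hence
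$$d_q(\sigma,\tau)^q\ge Q:=2^{1-q}/(q+1)\ge4^{-q}.$$

After projection, use three phases.

1. Walk both curves together to the middle of the rising edge of the first tooth with direction $v_j$. This costs nothing.
2. Let $\tau$ wait while $\sigma$ advances by two edges. With $\nu=1-5\varepsilon$, this costs at most $4\nu\int_0^{1/2}(\nu x+2\rho)^q\,dx\le Q(1-4\varepsilon)^{q+1}$.
3. Finish with $\sigma$ one tooth ahead. Heights are at most $3B\rho$, and the total length is at most $12BN$. This costs at most $(144B^2c^{-3/32})^q\le(\varepsilon/8)^q\le\varepsilon(1-4\varepsilon)^qQ$.

The total is at most $(1-4\varepsilon)^qQ$, which again contradicts success. ∎

## 4 Continuous DTW between surfaces

Let $\gamma\ge2$. Each surface $\sigma$ carries a finite, absolutely continuous measure $\mu_\sigma$ on $[0,1]^\gamma$. As in [ELM26], this measure is kept fixed under projection. Define
$$d_q(\sigma,\tau)^q=\inf_\phi\Big(\int\|\sigma-\tau\circ\phi\|^q\,d\mu_\sigma+\int\|\sigma\circ\phi^{-1}-\tau\|^q\,d\mu_\tau\Big),$$
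where $\phi$ ranges over the orientation-preserving homeomorphisms of the cube. This is the analogue of integrating against $d\alpha+d\beta$. Surfaces are easier than curves, because homeomorphisms impose no ordering constraint.

**Lemma 8.** $\displaystyle d_q(\sigma,\tau)^q=\int\operatorname{dist}(\sigma(a),\tau)^q\,d\mu_\sigma(a)+\int\operatorname{dist}(\tau(a),\sigma)^q\,d\mu_\tau(a)$.

*Proof.* The inequality "$\ge$" is immediate. For the converse, fix $\eta>0$ and a grid on whose cells both maps vary by at most $\eta$. Shrink the cells slightly to disjoint closed cubes $Q_k$ that miss at most $\eta$ of either measure.

For each $k$, take a cell containing the parameter of a point of $\tau$ nearest to $\sigma(Q_k)$. Choose a tiny cube $P_k'$ in the uncovered part of its interior. Choose $P_k$ in the same way with $\sigma$ and $\tau$ exchanged, keeping all cubes disjoint.

Some orientation-preserving homeomorphism maps $Q_k$ to $P_k'$ and $P_k$ to $Q_k$ for all $k$. To obtain it, shrink the cubes, move them to their destinations without collisions, and expand them. Collisions can be avoided because $\gamma\ge2$. Each point of each $Q_k$, on either surface, is now matched at its nearest-point distance up to $O(\eta)$. Let $\eta\to0$. ∎

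*Proof of Theorem 3.* Lemma 8 applies both before and after projection. Let $x$ be a point of one surface, let $Y$ be the image of another, and put $h=\operatorname{dist}(x,Y)$ and $h'=\operatorname{dist}(Sx,SY)$. If $h=0$, then $h'=0$, so assume $h>0$.

Applying (4) to a nearest point gives
$$\mathbb E\big(h'^q-(1+\varepsilon)^qh^q\big)_+\le\varepsilon e^{-\varepsilon^2t/4}h^q.$$
In case (a), Lemma 5 with $\kappa=h$ gives
$$\mathbb E\big((1-\varepsilon)^{q+1}h^q-h'^q\big)_+\le2^{O(q)}\varepsilon e^{-\varepsilon^2t/16}h^q.$$

In case (b), we argue as for sketched least squares, where the rate $\gamma/\varepsilon$ is familiar [Sar06]. Let $P$ be a convex piece, let $v$ be the shortest vector in $P-x$, and let $F=\operatorname{span}(P-x)\cap v^\perp$. Then $\dim F\le\gamma$. By convexity, every vector of $P-x$ lies in $\lambda v+F$ for some $\lambda\ge1$. Hence
$$\operatorname{dist}(Sx,SP)\ge\operatorname{dist}(Sv,SF).$$
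Since $Sv$ is independent of $SF$, the right side is distributed as $\|v\|\chi_{t-\dim F}/\sqrt t$. Its mean is at least $(1-\varepsilon/2)\|v\|$ when $t\ge2(\gamma+1)/\varepsilon$. By (G1) and a union bound over the pieces, $\Pr[h'\le(1-\eta)h]\le me^{-\eta^2t/8}$ for $\eta\ge\varepsilon$. Integrating as in (5) gives
$$\mathbb E\big((1-\varepsilon)^qh^q-h'^q\big)_+\le q\sqrt m\,\varepsilon e^{-\varepsilon^2t/16}h^q.$$

In both cases, integrate over $x$, apply Markov's inequality, take a union bound over the pairs of surfaces, and rescale $\varepsilon$. ∎

## 5 Further Considerations

**Fréchet distance and arbitrary traversals.** Consider the $4$-packed curve with vertices $ke_0+e_k$ for $k\le m$. Its Fréchet distance from the segment $[e_0,me_0]$ is $1$. After a Gaussian projection with $t\ge2$, this distance is at least $\max_k\operatorname{dist}(Se_k,\mathbb RSe_0)$, which is $\Omega(\sqrt{\log(m)/t})$ with high probability. For finite $q$, a set of traversals that each rest on one pair $(ke_0+e_k,ke_0)$ measures $\min_k\|Se_k\|$. In both situations, $t=\Omega(\log m)$ is necessary. The example also shows that Theorem 1 cannot be proved by showing that $S$ preserves all distances between points.

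**Warping windows.** The rerouted path in Proposition 7 lies between $T$ and $T^*$. Theorem 1 therefore also holds when traversals are confined to the region between two fixed traversals.

## 6 Conclusion

For continuous $q$-DTW, the dimension needed by a Gaussian projection is controlled by the local density of the input. For packed curves, the term $\varepsilon^{-2}\min\{q\log c,\log m\}$ is optimal among oblivious linear maps in the range of Theorem 2. We leave open a version for discrete DTW, and whether sparse matrices achieve the same bounds. Our proof uses Gaussian small-ball estimates to control unboundedly many scales.
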